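\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\emb}{emb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Fluctuations of maximal-weight copies of expanders]{Fluctuations of maximal-weight copies of sparse rigid expanders with independent Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of $K_n$ independent standard Gaussian weights and let $W_n$ be the largest weight of a copy of a prescribed $d$-regular graph on $n$ vertices. For $3\le d\le 7$ and almost every such graph, we show that $W_n$ is asymptotically normal and find its variance up to a factor $1+o(1)$. Ignoring logarithms, the variance has order $n^{23/24}$, $n^{7/8}$, $n^{31/40}$ for $d=3,4,5$, and $n^{4/d}$ for $d=6,7$. The proof applies to locally sparse expanders satisfying a rigidity condition. When these are also edge-transitive, we obtain the central limit theorem, with the exponent $4/d$, for every fixed $d\ge 8$ as well. For almost every graph of degree $d\ge8$ we obtain only bounds on the variance, which determine its exponent when $d=8$.
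\end{abstract}

\maketitle

\section{Introduction}

For several optimisation problems on a complete graph with independent nonnegative weights, the limit law of the optimum is known. Janson proved a central limit theorem for the minimum spanning tree in \cite{J2}, Cao treated diluted matchings in \cite{Cao}, and Mordant has recently treated the assignment problem in \cite{M}. The law of the lightest copy of a fixed strictly balanced graph was found by Frieze, Pegden and Sorkin in \cite{FPS}. Less is known for symmetric weights. The leading term of the optimal Gaussian assignment was computed in \cite{LT, MS}. Cheng, Liu, Tkocz and Xu \cite{CLTX} found the leading term, for a wide class of symmetric distributions, for matchings, spanning trees, Hamilton cycles, paths and copies of a fixed balanced graph. They asked for limit theorems and the order of fluctuations, singling out the variance under Gaussian weights. For spanning structures of bounded degree, the Poincar\'e inequality bounds this variance by $O(n)$, and hypercontractivity improves the bound to $O(n/\log n)$ (see \cite{Ch}).

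Here we take up their question for the spanning version of the last problem on the list: the heaviest copy of a given $d$-regular graph on $n$ vertices, where $d\ge3$. This is a sparse quadratic assignment problem (see \cite{DGH, R} for first-order results on related problems). For locally sparse rigid expanders, we find the asymptotic variance and prove a central limit theorem, provided that $d\le7$ or the graph is edge-transitive. In particular, this covers almost every $d$-regular graph with $3\le d\le7$. The variance is smaller than the general bounds by a power of $n$, and the formula for that power changes at $d=6$.

\section{Results}

We begin with the graphs. Fix $d\ge3$ and let $H_n$ be a $d$-regular graph on $n$ vertices, where $n\to\infty$ along some sequence. For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$, and call $U$ \emph{connected} if it induces a connected graph. A permutation of the vertices \emph{destroys} an edge if it maps it to a non-edge. We say that $(H_n)$ is \emph{admissible} if there are constants $h>0$ and $C\ge1$ with the following properties.
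\begin{enumerate}[(i)]
\item (Expansion) $|\partial U|\ge h|U|$ whenever $|U|\le n/2$.
\item (Local sparsity) For every fixed $s$ and all large $n$, at most $\log n$ connected sets of $s$ vertices span more than $1.01(s-1)$ edges.
\item (Rigidity) $H_n$ has at most $Cn$ automorphisms, and a permutation which destroys $j$ edges differs from some automorphism at no more than $Cj$ vertices.
\end{enumerate}
Examples are given in Corollary \ref{cor}.

Let $X_e$, $e\in E(K_n)$, be independent standard Gaussian random variables, let $\mathscr{C}_n$ be the set of copies of $H_n$ in $K_n$, and put
\[
W_n=\max\Big\{\sum_{e\in E(A)}X_e,\ A\in\mathscr{C}_n\Big\}.
\]
The graph $H_n$ is deterministic; only the weights are random. Let
\[
\ell=\frac{dn}{2},\qquad q=\frac{d}{n-1},\qquad b=\sqrt{\frac{2\log|\mathscr{C}_n|}{\ell}}.
\]
Thus a copy has $\ell$ edges, a given edge lies in a fraction $q$ of the copies, and $\ell b\sim n\sqrt{d\log n}$ is the value of $W_n$ suggested by the union bound. We compare $W_n$ with the sum of independent random variables
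\[
S_n=\frac1b\sum_{e\in E(K_n)}\log\big(1+q\exp(bX_e-b^2/2)\big).
\]
Its variance is asymptotic to
\[
\sigma_n^2=\begin{cases}c_d\,n^{1-\frac{(d-2)^2}{8d}}(\log n)^{-3/2},& d=3,4,5,\\[2pt] c_d\,n^{4/d}(\log n)^{-1},& d\ge6,\end{cases}
\]
where $c_6=\frac{27}{2}e^{-2/3}$, $c_d=\frac{d^3}{8}e^{-4/d}$ for $d\ge7$, and
\[
c_d=\frac{d^{2+d/4}\,e^{\frac1{2d}-\frac d8}}{16\sqrt{2\pi}}\int_0^\infty\frac{\log^2(1+u)}{u^{(d+6)/4}}\,du,\qquad d=3,4,5.
\]

\begin{theorem}\label{thm:clt}
Let $d\ge3$ and let $(H_n)$ be an admissible sequence of $d$-regular graphs. Suppose that $d\le7$ or that the graphs $H_n$ are edge-transitive. Then
\[
\Var(W_n)=(1+o(1))\sigma_n^2,\qquad \Var(W_n-S_n)=o(\sigma_n^2),
\]
and $(W_n-\E W_n)/\sigma_n$ converges in distribution to a standard Gaussian.
\end{theorem}

The next result holds for all admissible sequences.

\begin{theorem}\label{thm:bounds}
Let $d\ge3$ and let $(H_n)$ be an admissible sequence of $d$-regular graphs. For every $\ve>0$,
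\[
\E W_n=\ell b-(1+o(1))\big(\ell/b-\E S_n\big)+O(n^{1/2+\ve}),
\]
where $\ell/b-\E S_n$ is positive and of order $\sigma_n^2\sqrt{\log n}$. Moreover, if $d\ge8$, then
\[
(1-o(1))\sigma_n^2\le\Var(W_n)\le n^{1/2+o(1)}.
\]
\end{theorem}

For $d\le7$ this gives the exact asymptotics of the error made by the union bound. The change at $d=6$ can be read off from $S_n$. A summand grows exponentially in $X_e$ up to about $\frac{d+2}{4}b$ and linearly afterwards. The variance of the exponential alone would come from weights near $2b$, and these lie in the exponential range only when $d>6$.

\begin{corollary}\label{cor}
Fix $d\ge3$.
\begin{enumerate}[(a)]
\item There are sets $\mathscr{H}_n$ containing a fraction $1-o(1)$ of the $d$-regular graphs on $n$ labelled vertices ($dn$ even), such that every sequence $H_n\in\mathscr{H}_n$ is admissible. Hence, for almost every $d$-regular graph, the conclusions of Theorem \ref{thm:clt} hold if $d\le7$, and $\Var(W_n)=n^{1/2+o(1)}$ if $d=8$.
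\item There is an admissible sequence of edge-transitive $d$-regular graphs, and so the conclusions of Theorem \ref{thm:clt} hold for it.
\end{enumerate}
\end{corollary}

\section{Proofs}

\subsection{Overview}
By Ehrhard's inequality, $W_n$ is distributed as a convex function of a single Gaussian variable. The slope of this function near the origin controls the variance, and it is at most the slope of any chord further to the right. So it suffices to locate two remote quantiles of $W_n$, and we can afford an error $o(b\sigma_n^2)$, much larger than $\sigma_n$. We do this by first and second moment estimates from which the effect of $S_n$ has been divided out. These have an additional error $n^{1/2+o(1)}$, which is small enough when $d\le7$. For $d\ge8$ we count local maxima instead of copies, and replace their second moment by a comparison argument. The matching lower bound comes from $\Cov(W_n,S_n)$.

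Ehrhard's inequality has been used to relate variances and deviations of convex functions by Paouris and Valettas \cite{PV, V}; see also Chen \cite{Chen}. Removing the effect of the edge count from a second moment is familiar from Janson \cite{J1} and Riordan \cite{R}, and the passage from a planted to a null model from Achlioptas and Coja-Oghlan \cite{AC}. The two-level estimate in Lemma \ref{lm:typ} is the usual one for Derrida's generalised random energy model \cite{D}. Counting local maxima to locate a ground state is in the spirit of Subag and Zeitouni \cite{SZ}.

We drop the index $n$ from $H,W,S,\sigma$, identify subgraphs with their edge sets and write $X(J)=\sum_{e\in J}X_e$. The letters $A,B$ denote copies of $H$. We write $\gamma_\lambda$ for the Gaussian law with mean $\lambda$ and variance $1$, and $Z$ for a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. As usual, w.h.p.\ means with probability tending to $1$. Fix $0<\eta<\frac1{10d}$ and set
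\[
N=\tbinom n2,\qquad M=|\mathscr{C}_n|=e^{\ell b^2/2},\qquad K=b^2\sigma^2,\qquad j_0=n^{1/2+\eta},\qquad R=n^{1/2+2\eta}.
\]
By (iii) and Stirling's formula, $b^2=\frac4d(\log n-1)+o(1)$. Also $\ell q=Nq^2\to d^2/2$ and $K=O(n^{23/24})$. We have $R=o(K/b)$ for $d\le7$, and $K=o(R)$ for $d\ge8$. Throughout, $n$ is assumed to be large.

\subsection{Gaussian preliminaries}
For $q\le\kappa\le2q$ and $|\lambda-b|\le1/b$, let
\[
t(x)=\kappa e^{\lambda x-\lambda^2/2},\qquad\theta(x)=\frac{t(x)}{1+t(x)},\qquad\Sigma=\sum_e\log(1+t(X_e)).
\]

\begin{lemma}\label{lm:int}
(a) Let $f\ge0$ be continuous on $(0,\infty)$, with $f(u)=O(\min\{u,u^2\})$ and $f(u)/u^2\to f_0$ as $u\to0$. Then $N\E f(t(Z))=O(K)$, uniformly in $\kappa$ and $\lambda$. If $\kappa\sim q$ and $\lambda=b+o(1/b)$, then $N\E f(t(Z))/K$ has a limit depending only on $f$ and $d$. The limit is positive if $f_0>0$, and equals $1$ for $f(u)=\log^2(1+u)$.

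(b) Let $\kappa=q$ and $\lambda=b$. For every $\ve>0$ there are $c_\ve>0$ and $x_1=x_1(n)\in[b,3b]$ with
\[
N\E\big[\log^2(1+t(Z));Z>x_1\big]\le\ve K,\qquad N\theta(x_1)\varphi(x_1)/b\ge c_\ve\max\{K,n^{0.6}\}.
\]
\end{lemma}
\begin{proof}
Let $d\ge6$. The function $\tilde f(u)=f(u)/u^2$ is bounded and vanishes at infinity. Since $t^2\gamma_0=\kappa^2e^{\lambda^2}\gamma_{2\lambda}$,
\[
N\E f(t(Z))=N\kappa^2e^{\lambda^2}\,\E\tilde f\big(\kappa e^{3\lambda^2/2}e^{\lambda Z}\big).
\]
Here $\kappa e^{3\lambda^2/2}$ is of order $n^{6/d-1}$, so the last expectation tends to $f_0$ if $d\ge7$ and to $f_0/2$ if $d=6$. As $Nq^2e^{b^2}\sim\frac{d^2}2(n/e)^{4/d}$, this proves (a). For (b), let $\rho$ be a large constant and take $x_1=2b+\rho$ if $d\ge7$, and $x_1=2b-1/\rho$ if $d=6$. The same change of measure gives the first inequality. Since $t(x_1)\le1$, we have $N\theta(x_1)\varphi(x_1)\ge\frac\ell2\varphi(x_1-b)$, which is $n^{1-2/d-o(1)}$ for $d\ge7$ and of order $Ke^{b/\rho}$ for $d=6$.

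Let $d\le5$ and let $x_*=\lambda/2-\lambda^{-1}\log\kappa$ be the solution of $t(x)=1$. Then $x_*/\lambda\to\frac{d+2}4\in(1,2)$, and substituting $u=t(x)$ gives
\[
N\E f(t(Z))=\frac{N\varphi(x_*)}{\lambda}\int_0^\infty f(u)\,u^{-1-x_*/\lambda}\,e^{-\frac{\log^2u}{2\lambda^2}}\,du.
\]
By dominated convergence, the integral tends to $\int_0^\infty f(u)u^{-(d+6)/4}du$. Moreover,
\[
\frac{x_*^2}2=\frac{(d+2)^2}{8d}\log n-\frac{d+2}4\log d-\frac1{2d}+\frac d8+O(1),
\]
with $o(1)$ in place of $O(1)$ when $\kappa\sim q$ and $\lambda=b+o(1/b)$. This proves (a), and (b) follows with $x_1=x_*+\rho/b$.
\end{proof}

Since $N(\E\log(1+t(Z)))^2\le N\kappa^2=O(1)$, we get $\Var(S)\sim\sigma^2$. The third moments of the summands of $bS$ add up to $O(K)=o(K^{3/2})$, so $(S-\E S)/\sigma$ is asymptotically standard Gaussian by Lyapunov's theorem.

We also record the union bound: for $w,x\ge0$,
\begin{equation}\label{eq:union}
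\p{W\ge w}\le M\p{X(A)\ge w}\le Me^{-w^2/(2\ell)},\qquad\text{so}\qquad\p{W\ge\ell b+x}\le e^{-bx}.
\end{equation}

\begin{lemma}\label{lm:conv}
There is a convex increasing function $\Psi$ with $\p{W\le\Psi(z)}=\Phi(z)$ for all $z\in\R$. If $\log n\le z_1<z_2$, then
\[
\Var(W)\le\left(\frac{\Psi(z_2)-\Psi(z_1)}{z_2-z_1}\right)^2+o(1).
\]
\end{lemma}
\begin{proof}
The average of all the weights contributes an independent Gaussian summand to $W$, so the distribution function of $W$ is continuous and strictly increasing. Ehrhard's inequality \cite{E} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sets $\{W\le w\}$, it shows that $w\mapsto\Phi^{-1}(\p{W\le w})$ is concave. Let $\Psi$ be the inverse function. By \eqref{eq:union}, $\limsup_{z\to\infty}\Psi(z)/z\le\sqrt\ell$, so $\Psi'\le\sqrt\ell$ everywhere. On $(-\infty,z_1)$, the derivative is at most the slope of the chord. It remains to use the Poincar\'e inequality $\Var(\Psi(Z))\le\E\Psi'(Z)^2$.
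\end{proof}

\subsection{Overlaps of two copies}
Fix a copy $A$ and identify it with $H$. Call the sets counted in (ii) \emph{exceptional}. Using (i) for large sets and (ii) for small ones, and decreasing $h$, we may assume that $h<1$ and
\begin{equation}\label{eq:iso}
|\partial U|\ge d+h(|U|-1)
\end{equation}
for all connected $U$ with $|U|\le n/2$, apart from $O(\log n)$ sets of bounded size. Put $\tau=h/d^2$. We write $v(J)$ for the number of vertices covered by an edge set $J$. We use the standard fact that a vertex of $H$ lies in at most $e^{O(v)}$ connected subgraphs with $v$ vertices.

\begin{lemma}\label{lm:small}
Fix $v_0\ge5d/h$ and $0<\ve\le\frac1{100}$, and let $\log^3n\le\chi\le n^{0.96}$. For connected $J\subset A$, put $\omega(J)=\chi^{|J|}$ if $v(J)\le v_0$, and $\omega(J)=n^{(2/d+\tau)|J|}$ otherwise. Extend $\omega$ multiplicatively over components. Then
\[
\frac1M\sum_{B:\,|A\cap B|\le\ve n}\omega(A\cap B)\le\exp\big((1+5\ve+o(1))\ell q\chi\big).
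\]
\end{lemma}
\begin{proof}
Let $\emb(J)$ be the number of embeddings of $J$ in $H$. It is submultiplicative over components. If $|J|\le\ve n$, a uniformly random copy contains $J$ with probability at most $\emb(J)((1-2\ve)n)^{-v(J)}$. Components on exceptional sets of size at most $v_0$ lie within a fixed set of $O(\log n)$ edges. So the left hand side is at most
\[
(2\chi)^{O(\log n)}\exp\Big(\sum_J\omega(J)\emb(J)\big((1-2\ve)n\big)^{-v(J)}\Big),
\]
where the sum is over the remaining connected $J\subset A$ with $1\le|J|\le\ve n$. The first factor is $e^{o(\chi)}$. Single edges contribute $2\ell^2\chi((1-2\ve)n)^{-2}\le(1+5\ve)\ell q\chi$ to the sum. There are at most $ne^{O(v)}$ connected $J$ with $v$ vertices, and $\emb(J)\le nd^v$. Thus each $v$ with $3\le v\le v_0$ contributes
\[
O\big(n^{2-v}\chi^{1.01(v-1)}\big)=O(\chi^{2.02}/n)=o(\chi).
\]
For $v>v_0$, (i) gives $2|J|\le(d-h)v$, so $\omega(J)\le n^{(1-h/(2d))v}$. These terms contribute at most $\sum_{v>v_0}n^2e^{O(v)}n^{-hv/(2d)}=o(1)$.
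\end{proof}

\begin{lemma}\label{lm:large}
For every $\ve>0$ there is $c_0>0$ with the following property. For each $j\ge j_0$, the copies $B$ with $|A\setminus B|=j$ and $|A\cap B|\ge\ve n$ can be split into at most $n^3$ classes. Each class consists of at most $e^{E_1}$ groups of at most $e^{E_2}$ copies, $A\setminus B$ is constant on each group, and
\begin{equation}\label{eq:grem}
\frac{E_1}{1-\alpha}+\frac{E_2}{1+\alpha}\le(1-c_0)\frac jd\log n
\end{equation}
for some $\alpha\in[0,1-c_0]$. The numbers $E_1,E_2,\alpha$ may depend on the class.
\end{lemma}
\begin{proof}
Write $B=\pi^{-1}(A)$ for a permutation $\pi$. Then $D=A\setminus B$ is the set of edges destroyed by $\pi$.

\emph{Case 1: $j>n/(2C)$.} Let $U_1,\dots,U_c$ be the components of $A\cap B$, including isolated vertices, and let $\partial_i\ge|\partial U_i|$ be the number of ends of edges of $D$ in $U_i$. Then $2j-dc=\sum_i(\partial_i-d)$. By \eqref{eq:iso}, the components of size at most $n/2$ contribute at least $h\sum(|U_i|-1)-O(\log n)$. If there is no other component, this is at least $h\ve n/d-O(\log n)$. If $|U_1|>n/2$, then $\partial_1\ge h(n-|U_1|)$ and $\partial_1\ge2j-d(n-|U_1|)$, whence $\partial_1\ge2jh/(d+h)$. Either way, $c\le(1-\rho)2j/d$ for a constant $\rho\in(0,1)$. There are at most $2^\ell$ sets $D$, and at most $n^cd^n$ permutations for each. So \eqref{eq:grem} holds with $\alpha=1-\rho$.

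\emph{Case 2: $j\le n/(2C)$.} By (iii), we can choose $\pi$ so that the set $T$ of vertices which it moves has size at most $Cj\le n/2$. Call the components of the graph formed by the edges meeting $T$ \emph{clusters}, and let $c$ be their number. Let $f$ be the number of components of $A\cap B$ (again including isolated vertices) which are contained in $T$. We claim that
\begin{equation}\label{eq:jcf}
j\ge\frac d2(c+f)+\frac h2(f-c)_+-o(j).
\end{equation}

Let $U_1,\dots,U_f$ be these components and let $U$ be their union. If $U$ meets $c_1$ clusters, then $H[U]$ has at least $c_1$ components. By \eqref{eq:iso}, the number of destroyed edges in these clusters is at least
\[
\frac12\Big(\sum_i|\partial U_i|+|\partial U|\Big)\ge\frac d2(f+c_1)+\frac h2(f-c_1)-O(\log n).
\]
Note that $f-c_1\ge(f-c)_+$. Now fix a large $s$. There are $O(j/s)$ clusters with more than $s$ vertices, and $O_s(\log n)$ smaller ones containing an exceptional set. So \eqref{eq:jcf} follows if every other cluster $F$ disjoint from $U$ has at least $d/2$ destroyed edges.

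Suppose that $F$ has $k\ge1$ moved vertices. Since $F$ avoids $U$, every undestroyed edge of $F$ is linked by such edges to a fixed vertex, so its image also lies in $F$. Take a spanning tree $F'$ of $F$. It omits at most $0.01|F|$ edges, so all but at most $0.02|F|$ of the undestroyed edges lie in $F''=\{e\in F':\pi(e)\in F'\}$. A path in $F''$ between two fixed vertices would coincide, vertex by vertex, with its image, as both lie in the tree $F'$. This is impossible, because every edge of $F$ has a moved end. Hence each component of the forest $F''$ has at most one fixed vertex, and $|F''|\le k$. Since $|F|\ge dk-1.01(k-1)$, the number of destroyed edges in $F$ is at least $0.98|F|-k\ge0.98d-1\ge d/2$. This proves \eqref{eq:jcf}.

Form classes according to $(c,f)$, and groups according to $(T,D)$. Choosing first one vertex in each cluster, we see that a class has at most $\binom nce^{O(j)}\le(n/j)^ce^{O(j)}$ groups. Given $(T,D)$, there are at most $|T|^fd^{|T|}\le j^fe^{O(j)}$ choices for $\pi$. Write $j=n^{1/2+\delta}$, so that $\eta\le\delta\le\frac12$, and take $\alpha=(2-\tau)\delta$. The left hand side of \eqref{eq:grem} is then $\Theta\log n+O(j)$, where
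\[
\Theta=\frac{\frac12-\delta}{1-\alpha}\,c+\frac{\frac12+\delta}{1+\alpha}\,f=\frac{c+f}2+\frac{\tau\delta}{2(1+\alpha)}(f-c)-\frac{\tau\delta\alpha}{1-\alpha^2}\,c.
\]
By \eqref{eq:jcf},
\[
\Theta\le\frac jd-\frac h{4d}(f-c)_+-\tau\eta^2c+o(j)\le\frac jd-\frac{\tau\eta^2}2(c+f)+o(j).
\]
Since also $\Theta\le c+f$, we get $(1+\tau\eta^2/2)\Theta\le j/d+o(j)$, which gives \eqref{eq:grem}.
\end{proof}

\subsection{Planted measures}
We use two choices of $\kappa$ and of a probability measure $\mu$ with $\int\theta\,d\mu=q$.
\begin{enumerate}
\item[(P1)] $\mu=\gamma_0$, and $\kappa$ is determined by $\E\theta(Z)=q$.
\item[(P2)] $\mu=(1-q)\gamma_0+q\gamma_\lambda$ and $\kappa=q/(1-q)$. We allow this choice only for $d\ge8$.
\end{enumerate}
By Lemma \ref{lm:int}, $\kappa-\E\theta(Z)=\E\frac{t(Z)^2}{1+t(Z)}=O(K/N)$. So in (P1) there is a unique solution $\kappa\in[q,2q]$, it is continuous in $\lambda$, and $\kappa/q=1+O(K/n)$.

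Put $\mu_1=\theta\mu/q$ and $\mu_0=(1-\theta)\mu/(1-q)$. Let $Q_A$ be the law under which the weights are independent, with distribution $\mu_1$ on $A$ and $\mu_0$ elsewhere, and let $\E_A$ be the corresponding expectation. In (P2) we have simply $\mu_1=\gamma_\lambda$ and $\mu_0=\gamma_0$. In both cases,
\begin{equation}\label{eq:dom}
\mu_0\le2\gamma_0,\qquad\mu_1\le2\gamma_\lambda.
\end{equation}
The density $L_A$ of $Q_A$ with respect to $\mu^{\otimes N}$ is given by
\begin{equation}\label{eq:L}
\log L_A=\lambda X(A)-\Sigma+C_\lambda,\qquad C_\lambda=\ell\log\frac\kappa q-\frac{\ell\lambda^2}2-(N-\ell)\log(1-q).
\end{equation}
For the rest of this subsection, let $\lambda=b+o(1/b)$. Given $0<\ve\le\frac1{100}$, let $\mathcal T_A$ be the event that
\begin{enumerate}
\item[(T1)] $|X(A)-\E_AX(A)|\le j_0/2$ and $\Sigma\ge\E_A\Sigma-j_0$;
\item[(T2)] $X(J)\le(1+\tau/2)b|J|$ for all connected $J\subset A$ with $v(J)>v_0$;
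\item[(T3)] $X(B)<X(A)-j_0$ for all $B$ with $|A\cap B|\ge\ve n$ and $|A\setminus B|\ge j_0$.
\end{enumerate}
For $J$ as in (T2) and $\lambda'\in\{\lambda,b\}$, we have on this event
\begin{equation}\label{eq:trunc}
\prod_{e\in J}3\exp(\lambda'X_e-\lambda'^2/2)\le n^{(2/d+\tau)|J|}.
\end{equation}

\begin{lemma}\label{lm:typ}
If $v_0\ge5d/h$ is a sufficiently large constant, then $Q_A(\mathcal T_A)\ge1-n^{-5}$.
\end{lemma}
\begin{proof}
By \eqref{eq:dom}, the centred summands of $X(A)$ are uniformly subgaussian. The summands of $\Sigma$ are nonnegative and, as $\log^2(1+u)\le u$, their second moments add up to at most $N\int t\,d\mu=O(n)$. So (T1) fails with probability $\exp(-\Omega(n^{2\eta}))$. For a given $J$, (T2) fails with probability at most $2^{|J|}e^{-\tau^2b^2|J|/9}$. The sum over $J$ is at most $n^{-6}$ if $v_0$ is large.

For (T3), consider one class from Lemma \ref{lm:large}. Put $s_1=(1-\alpha)\lambda/2$ and $s_2=(1+\alpha)\lambda/2$. Then
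\[
\max_Be^{s_1(X(B)-X(A))}\le\sum_{\text{groups}}e^{-s_1X(D)}\Big(\sum_{B\text{ in the group}}e^{s_2X(B\setminus A)}\Big)^{s_1/s_2},
\]
where $D$ is the common value of $A\setminus B$ in the group. By independence, Jensen's inequality and \eqref{eq:dom}, the expectation of this is at most
\[
4^j\exp\Big(E_1+\frac{1-\alpha}{1+\alpha}E_2-(1-\alpha)\frac{\lambda^2j}4\Big)\le e^{O(j)}n^{-c_0^2j/d}.
\]
By Markov's inequality, the class violates (T3) with probability at most $e^{O(bj)}n^{-c_0^2j/d}\le e^{-j_0}$. It remains to sum over $j$ and the classes.
\end{proof}

\begin{lemma}\label{lm:transfer}
Suppose that $\E_A\log L_A\le\log M-R$. If $w=w(n)$ satisfies $Q_A(W\ge w)\ge n^{-4}$, then $\mu^{\otimes N}(W\ge w)\ge e^{-o(K)}$.
\end{lemma}
\begin{proof}
In this proof $\E$ refers to $\mu^{\otimes N}$. Let $\Xi=M^{-1}\sum_AL_A\1_{\mathcal T_A}$. By symmetry and Lemma \ref{lm:typ}, $\E[\Xi;W\ge w]\ge n^{-4}/2$. By the Cauchy--Schwarz inequality, and since $\ve$ is arbitrary, it suffices to show that $\E\Xi^2\le1+e^{O(\ve K)}$.

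By (T1) and (T3), the events $\mathcal T_A$ and $\mathcal T_B$ are disjoint unless $|A\setminus B|<j_0$ or $|A\cap B|<\ve n$. Given $A$, there are at most $n^{4j_0}$ copies $B$ of the first kind. On $\mathcal T_B$ we have $L_B\le Me^{-R+(\lambda+1)j_0}$ by \eqref{eq:L}, so these pairs contribute at most $1$.

For pairs of the second kind, let $\rho_i=d\mu_i/d\mu$ and $\chi=\int\rho_1^2\,d\mu$. By Lemma \ref{lm:int}, $\ell q\chi=N\int\theta^2d\mu$ is of order $K$. With $\bar q=q/(1-q)$ we have $\rho_0-1=-\bar q(\rho_1-1)$, so
\[
\int\rho_0\rho_1\,d\mu=1-\bar q(\chi-1),\qquad\int\rho_0^2\,d\mu=1+\bar q^2(\chi-1).
\]
On the components of $A\cap B$ with more than $v_0$ vertices, we bound the factors of $L_B$ using $\rho_1(x)\le2e^{\lambda x-\lambda^2/2}$ and \eqref{eq:trunc}. Then we drop the indicator and integrate edge by edge. This gives
\begin{align*}
\E[L_AL_B;\mathcal T_A]&\le\omega(A\cap B)\exp\Big((\chi-1)\big(N\bar q^2-2(\ell-\ve n)\bar q\big)\Big)\\
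&\le\omega(A\cap B)\exp\big(-(1-2\ve-o(1))\ell q\chi\big).
\end{align*}
By Lemma \ref{lm:small}, these pairs contribute at most $\exp((7\ve+o(1))\ell q\chi)$.
\end{proof}

\subsection{Location of the maximum}
In this subsection we use (P1), so that $\mu^{\otimes N}=\PP$. Define the number $m_\lambda$ by the identity
\begin{equation}\label{eq:m}
V:=\max_A\log L_A-\log M=\lambda(W-m_\lambda)-(\Sigma-\E\Sigma).
\end{equation}
Since $\E L_A=1$, we have $\E e^V\le1$. From $\kappa/q=1+O(K/n)$ we get $C_\lambda=N\kappa-\ell\lambda^2/2+o(K)$, and hence
\begin{equation}\label{eq:mval}
m_\lambda=\frac{\ell(b^2+\lambda^2)}{2\lambda}-\frac N\lambda\E\big[t(Z)-\log(1+t(Z))\big]+o(K/b).
\end{equation}

\begin{lemma}\label{lm:loc}
There are $\lambda=b+o(1/b)$ and $z_0$ with $\log n\le z_0=o(\sqrt K)$ such that, for every fixed $0<s\le\frac13$,
\begin{align}
\Psi(s\sqrt K)&\le m_\lambda+(1+O(s)+o(1))sK/b,\label{eq:up}\\
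\Psi(z_0)&\ge m_\lambda-R,\label{eq:low}\\
\Psi(-z_0)&\ge m_\lambda-2R-o(K/b).\label{eq:whp}
\end{align}
\end{lemma}
\begin{proof}
Since $q\mu_1+(1-q)\mu_0=\gamma_0$, we have $\E_A\Sigma=\E\Sigma=N\kappa-O(K)$. Since $\mu_1\le(\kappa/q)\gamma_\lambda$, the Cauchy--Schwarz inequality shows that the mean of $\mu_1$ is $\lambda+O(\sqrt{K/n})$. So \eqref{eq:L} gives $\E_A\log L_A=\ell\lambda^2/2+o(n)$, uniformly for $|\lambda-b|\le1/b$. By continuity, there is $\lambda=b+o(1/b)$ with $\E_A\log L_A=\log M-R$.

For this $\lambda$ we have $\E_AX(A)=m_\lambda-R/\lambda$, so $W\ge m_\lambda-R$ on $\mathcal T_A$. By Lemmas \ref{lm:typ} and \ref{lm:transfer}, $\p{W\ge m_\lambda-R}\ge e^{-o(K)}$. This is \eqref{eq:low}.

Let $Y=\log(1+t(Z))$. For $0\le r\le\frac12$, Lemma \ref{lm:int} gives
\[
\log\E e^{r(\Sigma-\E\Sigma)}\le N\E\Big[\frac{r^2}2Y^2+\frac{r^3}6Y^3e^{Y/2}\Big]=(1+O(r)+o(1))\frac{r^2K}2.
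\]
By \eqref{eq:m}, H\"older's inequality and $\E e^V\le1$,
\[
\E e^{s\lambda(W-m_\lambda)}\le\Big(\E e^{\frac s{1-s}(\Sigma-\E\Sigma)}\Big)^{1-s}\le\exp\Big((1+O(s)+o(1))\frac{s^2K}2\Big).
\]
As $W$ exceeds $\Psi(s\sqrt K)$ with probability $e^{-(1+o(1))s^2K/2}$, Markov's inequality yields \eqref{eq:up}.

Finally, by convexity, \eqref{eq:low} and \eqref{eq:up} with $s=\frac13$, the slope of $\Psi$ to the left of $z_0$ is $O((K/b+R)/\sqrt K)$. This gives \eqref{eq:whp}.
\end{proof}

By \eqref{eq:mval}, $m_\lambda\ge\ell b-O(K/b)$. In particular,
\begin{equation}\label{eq:crude}
\Psi(-z_0)\ge\ell b-3R,\quad\text{so}\quad W\ge\ell b-3R\quad\text{w.h.p.},\qquad\text{if }d\ge8.
\end{equation}

\begin{lemma}\label{lm:cov}
For every $d\ge3$ and every admissible sequence, $\Cov(W,S)\ge(1-o(1))\sigma^2$.
\end{lemma}
\begin{proof}
Write $S=\sum_eg(X_e)$. Let $A_*$ be the optimal copy, which is almost surely unique, and let $g_0(x)=\E[W\,|\,X_e=x]$. Then $\Cov(W,S)=N\Cov(g_0(Z),g(Z))$, and the derivative $p(x)=g_0'(x)=\p{e\in A_*\,|\,X_e=x}$ is nondecreasing. Take $\lambda$ from Lemma \ref{lm:loc}. Then $\theta/g'\to1$ uniformly on $[0,3b]$. By \eqref{eq:m}, \eqref{eq:whp} and $\Var(\Sigma)=O(K)$, we have w.h.p.\ $L_{A_*}\ge Me^{-\Delta}$ for some deterministic $\Delta=o(\max\{K,n^{0.6}\})$.

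Fix a small $\ve>0$ and take $x_1$ from Lemma \ref{lm:int}(b). For $x\in[b,x_1]$, let $I=[x-\ve/b,x]$. Under $Q_A$, the number of edges of $A$ with weights in $I$ is binomial with mean $\xi=N\int_I\theta\varphi$. The function $g'\varphi$ decreases on $[b,\infty)$, so $\xi/\Delta\to\infty$ uniformly in $x$, by Lemma \ref{lm:int}(b). Changing the measure to $Q_A$ and summing over $A$, we find that
\[
\p{L_{A_*}\ge Me^{-\Delta},\ |\{e\in A_*:X_e\in I\}|\le(1-\ve)\xi}\le e^{\Delta}e^{-\ve^2\xi/2}=o(1).
\]
Therefore
\[
Np(x)\gamma_0(I)\ge\E|\{e\in A_*:X_e\in I\}|\ge(1-\ve-o(1))\xi.
\]
Since $(\log\theta)'\le\lambda$, it follows that $p\ge(1-3\ve)g'$ on $[b,x_1]$.

Let $\tilde g(x)=\int_{-\infty}^xg'\1_{[b,x_1]}$. The functions $g_0-(1-3\ve)\tilde g$ and $g$ are nondecreasing, hence nonnegatively correlated, so $\Cov(W,S)\ge(1-3\ve)N\Cov(\tilde g(Z),g(Z))$. Moreover,
\[
N\E(g(Z)-\tilde g(Z))^2\le Ng(b)\E g(Z)+N\E[g(Z)^2;Z>x_1]\le\frac{Nq^2e^{b^2/2}}{b^2}+\ve\sigma^2\le2\ve\sigma^2.
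\]
Thus $N\Cov(\tilde g(Z),g(Z))\ge(1-\sqrt{2\ve}-o(1))\sigma^2$, and $\ve$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
It suffices to prove that
\begin{equation}\label{eq:goal}
\Var(W)\le(1+o(1))\sigma^2.
\end{equation}
Indeed, Lemma \ref{lm:cov} then gives $\Var(W-S)=o(\sigma^2)$, and the other assertions follow from the corresponding facts for $S$.

\emph{Case $d\le7$.} Here $R=o(K/b)$. By \eqref{eq:up} and \eqref{eq:low}, the chord of $\Psi$ between $z_0$ and $s\sqrt K$ has slope at most $(1+O(s)+o(1))\sigma$. Lemma \ref{lm:conv} gives \eqref{eq:goal} on letting $s\to0$.

\emph{Case $d\ge8$, $H$ edge-transitive.} Put $k_0=n^{1/2+3/d}$ and $x_0=k_0/\log n$, so that $R=o(x_0)$. Let $\mathcal E_A$ be the event that $X(A)\ge X(B)$ for all $B$ with $|A\cap B|\ge k_0$. When it holds, we call $A$ a \emph{local maximum}. The set $\mathcal E_A$ is convex, increasing in the weights on $A$, decreasing in the other weights, and invariant under adding a constant to all the weights. By Pr\'ekopa's theorem \cite{P} that marginals of log-concave functions are log-concave, the nondecreasing function $r(y)=\p{\mathcal E_A\,|\,X(A)=y}$ is log-concave.

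\emph{Step 1: local maxima are not too rare.} Let $w_0=\ell b-x_0$. We claim that
\begin{equation}\label{eq:r}
r(w_0+R)\ge e^{-R}.
\end{equation}
Let $\mathcal G$ be the event that $X(B)<X(A)$ for all $B$ with $|A\cap B|\ge k_0/2$ and $|A\setminus B|\ge j_0$. Use (P2) with $\lambda=w_0/\ell$, and take $\ve=\frac1{100}$ in $\mathcal T_A$. On $\mathcal T_A$ we have $X(A)\ge\ell b-2x_0$. So if $k_0/2\le|A\cap B|\le n/100$, then by \eqref{eq:trunc},
\[
Q_A\big(\mathcal T_A,\ X(B)\ge X(A)\big)\le e^{2bx_0-\ell b^2}\,\E_A\big[e^{bX(B)};\mathcal T_A\big]\le\frac{e^{2bx_0-k_0/2}}M\,\omega(A\cap B),
\]
where $\omega$ is defined with $\chi=e^{b^2+1}$. By Lemma \ref{lm:small}, the sum over these $B$ is at most $\exp(2bx_0-k_0/2+O(K))=o(1)$. Together with (T3), this shows that $Q_A(\mathcal G)\to1$.

The conditional probability of $\mathcal G$ given $X(A)=y$ is the same under $Q_A$ and $\PP$, and is nondecreasing in $y$. As $Q_A(X(A)\le w_0)=\frac12$, it is at least $\frac12$ for $y\ge w_0$. On $\mathcal G$, the heaviest of the at most $n^{4j_0}$ copies $B$ with $|A\setminus B|<j_0$ is a local maximum, because a copy sharing $k_0$ edges with it shares at least $k_0/2$ edges with $A$. By symmetry,
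\[
n^{4j_0}\,\p{\mathcal E_A,\ X(A)\ge w_0}\ge\tfrac12\p{X(A)\ge w_0}.
\]
Since $\p{X(A)\ge w_0+R\,|\,X(A)\ge w_0}\le e^{-R}$, we obtain $r(w_0+R)\ge\frac12n^{-4j_0}-e^{-R}$, and \eqref{eq:r} follows.

\emph{Step 2: conditioning on a high local maximum.} Let
\[
\mathcal N(w)=M\,\p{\mathcal E_A,\ X(A)\ge w}\ge\p{W\ge w}
\]
be the expected number of local maxima of weight at least $w$. Fix $\delta\in(0,1)$. By \eqref{eq:union} and \eqref{eq:crude}, there is $w$ with $|w-\ell b|\le3R$ and
\[
\mathcal N(w)=e^{-(1-\delta)K/2}.
\]
By \eqref{eq:r}, concavity and $r\le1$, the slope of $\log r$ on $[w,\infty)$ is at most $2R/x_0$. So the logarithmic derivative of $r(y)e^{-y^2/(2\ell)}$ there is at most $-\beta$, where $\beta=w/\ell-2R/x_0=b+o(1)$. Consequently,
\begin{equation}\label{eq:tail}
\mathcal N(w+x)\le e^{-\beta x}\mathcal N(w),\qquad x\ge0.
\end{equation}

Let $\nu$ be the law of the weights conditioned on $\mathcal E_A\cap\{X(A)\ge w\}$. By \eqref{eq:tail}, $\E_\nu X(A)\le w+1$. Adding $u$ to all the weights has the same effect on this event as replacing $w$ by $w-\ell u$. Differentiating its probability at $u=0$, we get
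\[
\E_\nu\sum_eX_e=-\ell\,\mathcal N'(w)/\mathcal N(w)\ge\ell\beta.
\]
Given the weights on $A$, the others are independent Gaussians conditioned on a decreasing event. By Harris' inequality they are stochastically dominated by unconditioned ones. So we can couple $X\sim\nu$ with a vector $\tilde X\ge X$ which agrees with $X$ on $A$, and whose other coordinates are i.i.d.\ standard Gaussians independent of those on $A$. Then
\begin{equation}\label{eq:l1}
\E\sum_{e\notin A}(\tilde X_e-X_e)\le w+1-\ell\beta=n^{1+2\eta-3/d+o(1)}.
\end{equation}

\emph{Step 3: there is a second local maximum.} Let
\[
f(x)=q\exp\big(b\min\{x,2b+\sqrt b\}-b^2/2\big),\qquad F=\sum_e\big(f(X_e)-\E f(Z)\big).
\]
Both $\sup f$ and $\sup f'$ are $n^{6/d-1+o(1)}=o(1)$, and $N\E f(Z)^2\le Nq^2e^{b^2}\sim K$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\p{F\ge(1-\delta/4)K}\le e^{-(1-\delta/2-o(1))K/2}=o(\mathcal N(w)).
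\end{equation}
On the other hand, we claim that $F\ge(1-\delta/4)K$ w.h.p.\ under $\nu$. With $\tilde X$ in place of $X$, the edges outside $A$ would contribute to $F$ a centred sum of variance $O(K)$. By \eqref{eq:l1}, returning to $X$ changes this by at most $n^{3/d+2\eta+o(1)}=o(K)$ in $L^1$. If the weights on $A$ were independent with law $\gamma_b$, the sum $\sum_{e\in A}f(X_e)$ would have mean asymptotic to $\ell qe^{b^2}\sim K$. It would fall below $(1-\delta/8)K$ with probability at most
\[
\exp(-\Omega(K/\sup f))=\exp(-n^{1-2/d-o(1)}).
\]
The density of $\nu$ with respect to the standard Gaussian measure shifted by $b\1_A$ is at most $e^{b(\ell b-w)}/\mathcal N(w)\le e^{4bR}$, so this event has probability $o(1)$ under $\nu$ as well. As $\ell\,\E f(Z)=O(1)$, the claim follows.

Let $\mathcal U$ be the event that $F\ge(1-\delta/4)K$ and there is exactly one local maximum of weight at least $w$. By symmetry, $\nu(\mathcal U)=\PP(\mathcal U)/\mathcal N(w)$, which is $o(1)$ by \eqref{eq:bern}. So w.h.p.\ under $\nu$ there is a local maximum $B\ne A$ with $X(B)\ge w$. Ties have probability zero, hence $|A\cap B|<k_0$.

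\emph{Step 4: removing the conditioning.} By edge-transitivity, all the weights on $A$ have the same mean $a\le(w+1)/\ell$ under $\nu$. Use (P2) with $\lambda=b-R/\ell$, and let $Y=\tilde X+(\lambda-a)\1_A$. Put
\[
w'=w-5Rk_0/\ell-1=w-o(K/b).
\]
The copy $B$ from Step 3 satisfies $Y(B)\ge w'+1$. Writing $W(Y)$ for the optimum under the weights $Y$, we conclude that $\E(W(Y)-w')_+\ge\frac12$.

Harg\'e's inequality \cite{H} states that if a random vector $\tilde X$ has a log-concave density with respect to the law of a standard Gaussian vector $G$, then $\E\psi(\tilde X-\E\tilde X)\le\E\psi(G)$ for every convex $\psi$. By Pr\'ekopa's theorem it applies to our $\tilde X$, whose mean is $a\1_A$. Therefore $\E_A(W-w')_+\ge\frac12$. Since $\E_A(W-w')^2=O(n^3)$, it follows that $Q_A(W\ge w')\ge n^{-4}$. Also
\[
\E_A\log L_A=\frac{\ell\lambda^2}2-N\int\log\frac{d\mu}{d\gamma_0}\,d\mu\le\frac{\ell\lambda^2}2\le\log M-R.
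\]
Thus $\mu^{\otimes N}(W\ge w')\ge e^{-o(K)}$ by Lemma \ref{lm:transfer}.

Write $d\mu/d\gamma_0=1+u$. Then $u\ge-q$, $\E u(Z)=0$ and $N\E u(Z)^2\sim K$. For fixed $0<s<1$, Taylor's formula gives $\E(1+u(Z))^{1+s}\le1+\frac{s(1+s)}{2(1-q)}\E u(Z)^2$. By H\"older's inequality,
\[
\mu^{\otimes N}(W\ge w')^{1+s}\le\p{W\ge w'}^s\exp\big((1+o(1))s(1+s)K/2\big).
\]
As $s$ is arbitrary, $\p{W\ge w'}\ge e^{-(1+o(1))K/2}$. In other words, $\Psi(z_1)\ge w-o(K/b)$ for some $z_1=(1+o(1))\sqrt K$. On the other hand, for $z_2=(1+\sqrt\delta)\sqrt K$, \eqref{eq:tail} gives
\[
\Psi(z_2)\le w+\frac{z_2^2-(1-\delta)K+o(K)}{2\beta}=w+(\sqrt\delta+\delta+o(1))\frac Kb.
\]
The chord between $z_1$ and $z_2$ thus has slope at most $(1+\sqrt\delta+o(1))\sigma$. Lemma \ref{lm:conv} gives \eqref{eq:goal} on letting $\delta\to0$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:bounds}}
For $\kappa=q$ and $\lambda=b$, the quantity
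\[
\frac N\lambda\E[t(Z)-\log(1+t(Z))]
\]
equals $\ell/b-\E S$. By Lemma \ref{lm:int}, it is of order $K/b$, and it changes only by a factor $1+o(1)$ when $\kappa\sim q$ and $\lambda=b+o(1/b)$. Jensen's inequality in \eqref{eq:m} with $\lambda=b$ gives $\E W\le m_b$. With $\lambda$ from Lemma \ref{lm:loc}, convexity and \eqref{eq:whp} give $\E W\ge\Psi(0)\ge m_\lambda-2R-o(K/b)$. Since $b^2+\lambda^2\ge2b\lambda$ and $\eta$ is arbitrarily small, the formula for $\E W$ follows from \eqref{eq:mval}.

The lower bound on the variance follows from Lemma \ref{lm:cov} and the Cauchy--Schwarz inequality. For $d\ge8$, we have $\Psi(\log n)\ge\ell b-3R$ by \eqref{eq:crude}, and $\Psi(\sqrt R)\le\ell b+R$ by \eqref{eq:union}. So $\Var(W)=O(R)$ by Lemma \ref{lm:conv}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
\emph{Part (a).} Let $H$ be a uniformly random $d$-regular graph. Property (i) holds w.h.p.\ by a theorem of Bollob\'as \cite{B}. The configuration model (see \cite{W}) shows that $H$ contains a given set of $m$ edges with probability at most $(C_1/n)^m$, where $C_1$ depends only on $d$. So the expected number of cycles of a given length is bounded, and (ii) holds w.h.p.\ simultaneously for all $s\le s_n$, if $s_n\to\infty$ slowly enough. For (iii), we show that w.h.p.\ every permutation moving $k\ge2$ vertices destroys more than $k/5$ edges. (For growing degrees, results of this kind are due to Kim, Sudakov and Vu \cite{KSV}.)

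Suppose that $\pi$ moves a set $T$ of $k$ vertices, in $c\le k/2$ cycles, and destroys at most $k/5$ edges. There are at most $\binom nk2^kk^{k-c}$ choices for $\pi$. Let $F$ be the set of edges meeting $T$. Say that $m_i$ of them have $i$ ends in $T$, so that $m_1+2m_2=dk$, and let $m=m_1+m_2$. The edges of $F$ whose ends are swapped by a power of $\pi$ can be specified in at most $2^k$ ways. Split the other edges into maximal runs $e,\pi(e),\pi^2(e),\dots$, and let $r_i$ be the number of runs of edges with $i$ ends in $T$. Given $\pi,r_1,r_2$, there are at most $\binom{kn}{r_1}\binom{k^2}{r_2}e^{O(k)}\le n^{r_1}k^{r_2}e^{O(k)}$ choices for $F$.

All but at most $k/5$ runs are full orbits. The orbit of such an edge is at least as long as the cycle of either of its ends. Writing $l_v$ for the length of the cycle through $v$, we get
\[
r_1\le\frac{m_1}2+\frac k5,\qquad m-r_1-r_2\ge\frac d2\sum_{v\in T}\Big(1-\frac1{l_v}\Big)-\frac k5=\frac d2(k-c)-\frac k5.
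\]
The expected number of pairs $(\pi,F)$ with given parameters is therefore at most
\[
e^{O(k)}\Big(\frac nk\Big)^{k+r_1-m}k^{k-c+r_1+r_2-m}\le e^{O(k)}n^{-k/20},
\]
because both exponents are at most $-k/20$. The sum over all the parameters is $o(1)$.

\emph{Part (b).} Tile the hyperbolic plane by regular $202$-gons, with $d$ of them at each vertex, and let $\Gamma$ be the full symmetry group of the tiling. Its reflection representation is defined over a number field, so restriction of scalars embeds $\Gamma$ in some $GL_m(\mathbb Q)$. The identity component of the Zariski closure lies in a product of copies of $SO_3$ and projects onto each factor. It is therefore semisimple, and in particular perfect. By the theorem of Salehi Golsefidy and Varj\'u \cite{SV}, this last property implies that the Cayley graphs of $\Gamma$ modulo large primes are expanders.

Let $H$ be the graph of the tiling modulo the kernel of such a reduction. Then (i) holds. The kernels are normal and eventually avoid any given nontrivial element. So $\Gamma$ acts transitively on the flags of the quotient tiling, and balls of any fixed radius in $H$ are eventually the same as in the plane. In particular $H$ is edge-transitive, and (ii) follows, with no exceptional sets, from Euler's formula for planar graphs of girth $202$.

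Let $\pi$ destroy $j$ edges. Call a vertex \emph{intact} if no edge of a face containing it is destroyed; all but $O(j)$ vertices are intact. The cycles of length $202$ are exactly the faces, so on the faces around an intact vertex, $\pi$ agrees with a unique symmetry of the quotient tiling. Adjacent intact vertices share a face, and so they give the same symmetry. By (i), all but $O(j)$ intact vertices lie in a single connected set of intact vertices. Hence $\pi$ differs from a symmetry at $O(j)$ vertices. Taking $j=0$, we also see that $H$ has $2dn$ automorphisms. This proves (iii).\hfill$\square$

\section{Final remarks}

\subsection{Conclusion}
Under the assumptions of Theorem \ref{thm:clt}, the weight of the heaviest copy fluctuates like a sum of independent contributions of single edges. The asymptotic variance depends on the graph only through $n$ and $d$.

\subsection{Large degrees without symmetry}
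We have not proved a limit theorem for random $d$-regular graphs with $d\ge8$, although we expect Theorem \ref{thm:clt} to hold for them. Heuristically, the error $n^{1/2+o(1)}$ of the moment estimates comes from about $n^{1/2}$ vertices whose edges carry only half of their usual weight, and which can be permuted among themselves at little cost. Counting local maxima removes this error. That argument uses edge-transitivity only in Step 4, to know that all the edges of a local maximum have the same conditional mean.

\subsection{Other graphs and weights}
Assumption (ii) makes single edges dominate the sum in Lemma \ref{lm:small}. For graphs with many short cycles, other small subgraphs may dominate, and we expect different exponents. Lattices, which violate (i), are a natural next case. The Gaussian distribution enters essentially through Lemma \ref{lm:conv}, so a substitute for that lemma would be the first step towards the other symmetric distributions considered in \cite{CLTX}.

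\end{document}
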